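\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Honesty and the Tipping Point in an Overlapping-Generations Game: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Li and Lukyanov analyze an overlapping-generations Prisoner's Dilemma with honest types, a binary stigma, and uniformly distributed private losses. When the temptation payoff $b$ exceeds two and the honest share lies strictly between $1/2$ and $1-1/b$, an unstable interior equilibrium separates two stable corners. Their main result is that, at this equilibrium, more honesty reduces the strategic cutoff and both the conditional and the unconditional cooperation rate of the young. We give a simpler proof of the full result, including the underlying classification of stationary symmetric cutoff equilibria. The idea is to take the defection rate as the unknown. At a given defection rate, the benefit of cooperating does not depend on the honest share, while its cost is a product of two positive factors that fall with that share. This one observation yields all three comparative statics. In the same parameter region, it also shows that the three quantities fall at the smallest and largest interior equilibria for every continuous, strictly increasing loss distribution on $[0,1]$.
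\end{abstract}

\section{Introduction}\label{sec:intro}

A newcomer who cheats an incumbent may be distrusted when her own turn as incumbent arrives. The threat matters only if an incumbent with a good record can expect to be trusted, so the same community may sustain either widespread cooperation or widespread cheating. A tipping point lies between the two. Why should an inflow of honest members reduce the amount of cooperation at that point?

\citet{LL} establish this effect in a game where agents live for two periods and a young agent who exploits a cooperator is stigmatized in old age. They classify the stationary equilibria (their Propositions~4.2 and~4.3) and find a region with two stable corners and one unstable interior equilibrium. Their main result (Proposition~5.1) says that, along the interior branch, three quantities decrease with the honest share $\pi$: the strategic cutoff $x$, the rate $q$ at which the young cooperate with clear opponents, and the overall rate $R$ at which the young cooperate.

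The difficulty is that $q=\pi+(1-\pi)x$ responds to two opposing forces. There are more honest agents, but fewer strategic agents cooperate. The original proof measures the two forces and compares them. It first signs $dx/d\pi$ by differentiating the equilibrium polynomial and grouping terms so that $\pi>1/2$ can be used. It then inserts the result into $dq/d\pi$ and eliminates the temptation payoff by means of the equilibrium equation. Finally, it shows that the remaining polynomial,
\[
\pi^2x^2-(1-\pi+2\pi^2)x-\pi(1-\pi),
\]
is negative on $[0,1]$.

We show that these three computations can be dropped. Let $u=1-q$ be the defection rate and $b$ the temptation payoff. The marginal strategic agent is indifferent when
\begin{equation}\label{eq:key}
\underbrace{1-bu}_{\substack{\text{gain against an}\\ \text{honest opponent}}}
=
\underbrace{\Bigl(\frac1\pi-1-u\Bigr)}_{\substack{\text{odds that a clear}\\ \text{opponent is strategic}}}
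\;
\underbrace{\Bigl(1-\frac{u}{1-\pi}\Bigr)}_{\substack{\text{loss of the}\\ \text{marginal agent}}}.
\end{equation}
Raise $\pi$ and keep $u$ fixed. The left side does not move, and both factors on the right fall. Cooperation therefore becomes more attractive, and at an unstable equilibrium indifference is restored by a higher $u$. The declines in $x$, $q$, and $R$ can then be read off their definitions. The two opposing forces never have to be compared.

The model and Propositions~\ref{prop:char}, \ref{prop:regions}, and~\ref{prop:main} are due to Li and Lukyanov, and we retain their numbering. Everything is proved here from the primitives. Our contribution is the argument based on \eqref{eq:key}, together with the extension to nonuniform losses that it permits. We do not revisit their separate robustness exercises on maximin choice, record clearing, and discounting.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} recalls the game. Section~\ref{sec:eq} describes its equilibria. Section~\ref{sec:main} contains the main result, Section~\ref{sec:general} treats general losses, and Section~\ref{sec:conclusion} closes. Proofs are in the appendix.

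\section{Related literature}\label{sec:lit}

The game combines enforcement through labels, as in \citet{Kandori}, with commitment types, as in \citet{KMRW}. A static game with honest and strategic players appears in \citet{LukyanovLi}. The closest work is \citet{LL}, which contains the only earlier proof of the main result known to us. Our treatment of beliefs and of the equilibrium set is a condensed form of theirs. In particular, we follow them in counting equilibria by concavity and in reading stability from the sign and slope of the equilibrium quadratic.

Using an aggregate as the unknown is a standard device in aggregative games; see \citet{AJ}. The link between instability and reversed comparative statics is the correspondence principle of \citet{Samuelson}, developed for models with complementarities by \citet{Echenique}. The comparison of extreme solutions in Section~\ref{sec:general} follows the method of \citet{MR}. We borrow these ideas but invoke no theorem from these papers. What is specific to the present game is that the defection rate determines both the value of a clear record and, together with $\pi$, the information that the record conveys.

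\section{Model and terminology}\label{sec:model}

\subsection{Matching and records}

Each of two populations receives a unit mass of entrants at every date. An agent plays once when young and once when old, each time against a randomly drawn member of the other population and the other generation. The two players simultaneously cooperate ($C$) or defect ($D$).

Entrants have \emph{clear} records, and the population starts without stigma. A young agent who plays $D$ against $C$ is \emph{stigmatized} when old. A player sees the opponent's record and nothing else.

\subsection{Types and payoffs}

Independently of others, an agent is \emph{honest} with probability $\pi\in(0,1)$ and \emph{strategic} otherwise. Honest agents play $C$ exactly when the opponent is clear. A strategic agent privately learns a loss $\ell$ at entry and maximizes the undiscounted sum of the payoffs
\[
\begin{array}{c|cc}
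 & \text{opponent }C & \text{opponent }D\\ \hline
C & 1 & -\ell\\
D & b & 0
\end{array}
\qquad b>1.
\]
Except in Section~\ref{sec:general}, $\ell$ is uniform on $[0,1]$. We ignore the choices of null sets of types.

Since $D$ is dominant in the stage game, strategic agents defect when old. As in \citet{LL}, a stigmatized opponent is believed to be strategic, so strategic young agents defect against such an opponent as well. It remains to determine what they do against a clear one. An \emph{equilibrium} will mean a stationary symmetric cutoff equilibrium: at all dates and in both populations, they cooperate when $\ell\leq x$, and this rule is optimal under the Bayesian beliefs that it induces.

\section{Stationary equilibrium}\label{sec:eq}

Given a cutoff $x\in[0,1]$, the \emph{defection rate}
\begin{equation}\label{eq:u}
u=(1-\pi)(1-x)
\end{equation}
is the probability that a young agent defects against a clear opponent.

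\begin{lemma}\label{lem:beliefs}
The share of old agents who are clear, and the odds that a clear old agent is strategic, are
\begin{equation}\label{eq:mr}
m=1-\pi u,\qquad r=\frac1\pi-1-u>0.
\end{equation}
Against a clear opponent, the expected gain from cooperation for a strategic young agent with loss $\ell$ has the sign of $1-bu-r\ell$.
\end{lemma}

Hence the best-response cutoff $T(x)$ is $(1-bu)/r$, truncated to $[0,1]$, and equilibria are the fixed points of the continuous map $T$. The incentive of the marginal type $\ell=x$ is
\begin{equation}\label{eq:G}
G(x)=1-bu-rx=r\Bigl(\frac{1-bu}{r}-x\Bigr).
\end{equation}
This is a strictly concave quadratic in $x$: we have $\pi G(x)=\alpha+\beta x-\gamma x^2$ with
\[
\alpha=\pi[1-b(1-\pi)],\qquad
\beta=(1-\pi)[b\pi-(1-\pi)],\qquad
\gamma=\pi(1-\pi).
\]

\begin{proposition}\label{prop:char}
For all $b>1$ and $\pi\in(0,1)$, the set of equilibria is nonempty and consists of:
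\begin{enumerate}[label=(\roman*)]
\item the cutoff $0$, exactly when $\pi\leq1-1/b$;
\item the cutoff $1$, exactly when $\pi\geq1/2$;
\item those roots $x_\pm=\bigl(\beta\pm\sqrt{\beta^2+4\alpha\gamma}\bigr)/(2\gamma)$ of $G$ that are real and lie in $(0,1)$.
\end{enumerate}
\end{proposition}

Call a corner equilibrium \emph{strict} if every strategic young type strictly prefers the prescribed action against a clear opponent.

\begin{proposition}\label{prop:regions}
The number of equilibria is as follows in two regions.
\begin{enumerate}[label=(\roman*)]
\item For $1<b\leq(1+\sqrt5)/2$ there is a single equilibrium. It equals $0$ for $\pi\leq1-1/b$, equals $x_+$ for $1-1/b<\pi<1/2$, and equals $1$ for $\pi\geq1/2$.
\item For $b>2$ and $1/2<\pi<1-1/b$ there are three: the two corners, both strict, and $x_I=x_-\in(0,1)$.
\end{enumerate}
\end{proposition}

\section{Cooperation and stability at the tipping point}\label{sec:main}

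Young agents cooperate with probability $q=1-u$ against clear opponents and never against stigmatized ones, so their overall cooperation rate is $R=mq$. The three quantities of interest are thus
\begin{equation}\label{eq:outcomes}
x=1-\frac{u}{1-\pi},\qquad q=1-u,\qquad R=(1-\pi u)(1-u).
\end{equation}
Each has a negative partial derivative in $u$ and a nonpositive one in $\pi$. To show that all three fall with $\pi$, it is enough to show that $u$ rises.

\begin{proposition}[Main result]\label{prop:main}
Let $b>2$ and $1/2<\pi<1-1/b$. The interior equilibrium satisfies
\[
\frac{dx_I}{d\pi}<0,\qquad \frac{dq(x_I)}{d\pi}<0,\qquad \frac{dR(x_I)}{d\pi}<0.
\]
It is locally unstable for the iteration $x_{n+1}=T(x_n)$, with $T'(x_I)>1$. The strict corners $0$ and $1$ are locally stable, with basins $[0,x_I)$ and $(x_I,1]$.
\end{proposition}

To see the economics, compare two populations with the same defection rate. A clear record is worth the same in both. In the more honest population, a clear opponent is safer to trust. In addition, the same mass of defectors is drawn from a smaller strategic pool, so the marginal agent has a smaller loss. Both differences favor cooperation. The more honest population can therefore absorb more defection before it tips toward the low corner.

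The proof of the three inequalities uses the parameter restrictions only to obtain an interior equilibrium with $T'>1$. They therefore hold at every such equilibrium, for any $b>1$ and $\pi\in(0,1)$.\footnote{This includes cases with $\pi<1/2$. For $b=2$ and $\pi=0.49$, one has $G(0)<0<G(1/2)$, so $x_-$ is an interior equilibrium with $T'>1$.}

\section{General loss distributions}\label{sec:general}

The comparison of the two populations made no use of uniformity. Let losses have a continuous, strictly increasing distribution function $F$ on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The defection rate becomes $u=(1-\pi)(1-F(x))$. The equilibrium condition need not be quadratic, so we state the result for the extreme interior equilibria and in terms of monotonicity.

\begin{proposition}\label{prop:general}
Fix such an $F$ and $b>2$. For each $\pi\in(1/2,1-1/b)$, both corners are strict equilibria, and there are a smallest and a largest interior equilibrium, possibly equal. At each of these two, $x$, $q$, and $R$ are strictly decreasing functions of $\pi$ on that interval.
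\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Viewed through the cutoff, a rise in honesty at the tipping point sets a composition effect against a behavioral one, and a calculation is needed to decide which prevails. Viewed through the defection rate, all of its effects on incentives point the same way. This gives the three comparative statics of Li and Lukyanov in one step and shows that, at the extreme interior equilibria of their high-temptation region, the directions of change do not rely on uniform losses.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:beliefs}}

\begin{proof}
The young are all clear, so an old agent cooperates exactly when honest. If the honest old are clear, the honest young cooperate with them and hence never exploit a cooperator. By induction over cohorts, honest agents are always clear. A young agent is therefore stigmatized exactly when she meets an honest opponent and defects, which has probability $\pi u$. This gives $m$ and $r=(m-\pi)/\pi$. Also $r>0$, since $u\leq1-\pi<1/\pi-1$.

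A strategic old agent earns $b(1-u)$ if clear and $0$ if stigmatized. When young, she thus gains $1+b(1-u)-b=1-bu$ by cooperating with an honest opponent. Against a strategic opponent her record stays clear either way, and cooperating costs $\ell$. The two cases have probabilities in the ratio $1:r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:char}}

\begin{proof}
By \eqref{eq:G}, $T$ fixes $0$ exactly when $G(0)\leq0$, fixes $1$ exactly when $G(1)\geq0$, and fixes an interior $x$ exactly when $G(x)=0$. Since
\begin{equation}\label{eq:ends}
G(0)=1-b(1-\pi),\qquad G(1)=2-1/\pi,
\end{equation}
these are conditions (i)--(iii). If neither corner is fixed, $G$ changes sign and has an interior zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:regions}}

\begin{proof}
(i) The bound on $b$ says that $b-1\leq1/b$, and it implies $1-1/b<1/2$. If $\pi\leq1-1/b$, then $\alpha\leq0$ and
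\[
b\pi\leq b-1\leq 1/b\leq1-\pi,
\]
so $\beta\leq0$. Thus $G<0$ on $(0,1]$, leaving only the equilibrium $0$. Otherwise $G(0)>0$, so $x_-<0<x_+$. The only equilibrium is then $x_+$ if $G(1)<0$, and $1$ if $G(1)\geq0$.

(ii) Here $G(0)<0<G(1)$. Both corners are therefore strict, and the concave quadratic $G$ has roots $0<x_-<1<x_+$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
As the smaller of two distinct roots of a concave quadratic, $x_I$ satisfies $G'(x_I)>0$ and is differentiable in $\pi$.

\emph{Comparative statics.} Regard $G=1-bu-rx$ as a function $H(u,\pi)$, with $r=1/\pi-1-u$ and $x=1-u/(1-\pi)$. At the interior equilibrium, $r$ and $x$ are positive and have negative partial derivatives in $\pi$, so $H_\pi>0$. Also $H_u=-G'(x_I)/(1-\pi)<0$. Since $H=0$ along the branch,
\[
\frac{du}{d\pi}=-\frac{H_\pi}{H_u}>0,
\]
and \eqref{eq:outcomes} gives all three inequalities.

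\emph{Stability.} Near $x_I$ we have $G=r\,(T-x)$, so $T'(x_I)=1+G'(x_I)/r>1$. On $[0,x_I)$ we have $G<0$ and hence $T(x)\leq x$. Iterates starting there decrease to a fixed point of $T$, which can only be $0$. Likewise $G>0$ on $(x_I,1]$, and iterates starting there increase to $1$. This monotone convergence gives both the basins and the local stability of the corners.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Lemma~\ref{lem:beliefs}, the fixed-point conditions in terms of $G$, and the values \eqref{eq:ends} do not depend on $F$. In particular, both corners are strict equilibria. The only change in \eqref{eq:outcomes} is that
\[
x=F^{-1}\Bigl(1-\frac{u}{1-\pi}\Bigr),
\]
which is still strictly decreasing in $u$ and weakly decreasing in $\pi$.

Interior equilibria correspond to the zeros in $(0,1-\pi)$ of the continuous function $H(u,\pi)=1-bu-rx$. Every such zero has $bu<1$, so we may restrict $u$ to $[0,1/b]\subset[0,1-\pi)$. On this interval $r$ and $x$ are positive, $r$ strictly decreases in $\pi$, and $x$ weakly decreases in $\pi$. Thus $H$ strictly increases in $\pi$. Moreover, $H(0,\pi)>0>H(1/b,\pi)$, so $H(\cdot,\pi)$ has a least zero $\underline u(\pi)$ and a greatest zero $\overline u(\pi)$, both in $(0,1/b)$.

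For $\pi<\pi'$ in $(1/2,1-1/b)$, we obtain
\[
H(0,\pi)>0>H(\underline u(\pi'),\pi),
\qquad
H(\overline u(\pi),\pi')>0>H(1/b,\pi').
\]
The intermediate value theorem gives $\underline u(\pi)<\underline u(\pi')$ and $\overline u(\pi)<\overline u(\pi')$. Hence $x$, $q$, and $R$ strictly decrease at both extreme interior equilibria.
\end{proof}

\end{document}
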